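\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Feasibility Rate of Alternating Direction Methods under Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact minimax error of finding a common point of two convex sets with $k$ projections, given that some common point lies within distance $R$ of the start and has total depth $r\geq 0$ in the two sets. The optimal rate is faster than linear. The error behaves like $R/k$ until $k$ is of order $R/r$, then like $r\exp(-(1+o(1))k^2r^2/(2R^2))$, and it vanishes when $k$ is of order $R^2/r^2$. The optimal algorithm overshoots each projection by a prescribed length and averages with weights computed from the current gap. The lower bound matches it exactly for every $k$, and randomization does not help in high dimension. As a consequence, we find, up to constant factors, the number of ADMM subproblems needed to solve a fully nonsmooth constrained convex problem when the feasibility tolerance is the stricter of the two tolerances.
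\end{abstract}

\section{Introduction}\label{sec:intro}

We study how quickly an alternating direction method can close the feasibility gap in
\begin{equation}\label{eq:template}
f^\star:=\min_{u,v}\big\{f(u,v):=g(u)+h(v)\ \big|\ Au+Bv=c\big\},
\end{equation}
where $g$ and $h$ are proper, closed and convex, and neither is assumed smooth or strongly convex. With $\Cc_0:=A\,\dom{g}$ and $\Cc_1:=c-B\,\dom{h}$, feasibility in \eqref{eq:template} means finding a point of $\Cc_0\cap\Cc_1$. We measure progress on this task by the sum of distances
\begin{equation}\label{eq:dist}
d(x):=d_{\Cc_0}(x)+d_{\Cc_1}(x).
\end{equation}

Tran-Dinh and Cevher \cite{TC} designed smoothed versions of AMA and ADMM that reduce both the objective residual and the feasibility gap of \eqref{eq:template} at the rate $\Oc(1/k)$. They stress that the two quantities deserve separate tolerances. They also test their methods on \eqref{eq:dist} and observe the same $1/k$ behavior for all angles between the sets. Slater's condition is one of their standing assumptions, but it does not improve their rate. This raises the question of what the geometry is worth to the best possible method.

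Suppose that an unknown point $z$, within distance $R$ of the starting point, is the center of a ball of radius $r_0$ in $\Cc_0$ and of a ball of radius $r_1$ in $\Cc_1$. Put $r:=r_0+r_1$. The best dimension-free bounds we know for reaching $d(x)\leq\eps$ by projections are
\[
\Oc\Big(\frac R\eps\Big),\qquad \Oc\Big(\frac Rr\ln\Big(2+\frac r\eps\Big)\Big),\qquad \Oc\Big(\frac{R^2}{r^2}\Big).
\]
They come from smoothing or averaging, from restarted acceleration, and from perceptron-type methods, respectively. The second bound has the form that is usually optimal under an error bound. We show that it is not optimal here. The true complexity has the order of $\min\{T(\eps),R^2/r^2\}$, where
\begin{equation}\label{eq:T}
T(\eps):=R\Big(\int_0^{1/\eps}\frac{2\sigma\,d\sigma}{(1+r\sigma)^2}\Big)^{1/2}
=\frac Rr\sqrt{2\ln\Big(1+\frac r\eps\Big)-\frac{2r}{r+\eps}},
\end{equation}
and $T(\eps)=R/\eps$ if $r=0$. Thus the number of correct digits grows quadratically with the number of projections.

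\medskip
\noindent\textbf{Our contributions:}
\begin{itemize}
\item[(a)] (\textit{Algorithm}) We give an alternating projection method with overshoots and averaging. For even $k$ and $r>0$, it guarantees
\[
d(x)\leq\Big(r+\frac{R^2}{kr}\Big)\exp\Big(-\frac{k^2r^2}{2R^2}\Big)
\]
after $k$ projections, in any Hilbert space (Theorem~\ref{th:upper} and Corollary~\ref{co:gauss}).

\item[(b)] (\textit{Exact optimality}) For all $k$, $R$, $r_0$ and $r_1$, the method attains the minimax error exactly (Theorems~\ref{th:lower} and~\ref{th:main}). The complexity is $(1+o(1))T(\eps)$ whenever $1\ll T(\eps)\ll R^2/r^2$. We also find the exact number of projections needed to produce a common point.

\item[(c)] (\textit{Two tolerances}) Suppose that $f$ varies by at most $\Delta$ on its domain, and let the objective and feasibility tolerances satisfy $\eps_c/r\leq\eps_f/\Delta\leq1$. Then the optimal number of ADMM subproblems for \eqref{eq:template} has the order of
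\begin{equation}\label{eq:N}
N(\eps_f,\eps_c):=\frac{R\Delta}{r\eps_f}+\min\Big\{\frac Rr\sqrt{\ln\Big(1+\frac r{\eps_c}\Big)},\ \frac{R^2}{r^2}\Big\}
\end{equation}
(Theorem~\ref{th:opt}). So the $\Oc(1/k)$ objective rate is compatible with a feasibility gap that decays like $\exp(-\Omega(k^2r^2/R^2))$.
\end{itemize}
Three comments describe the scope of these results.

(i)~(\textit{Assumptions}) The sets need not be smooth or polyhedral, and no interior point is given. One of the two radii may be zero, as for an affine subspace that meets the interior of a convex set. The faster rate does require $r>0$, which is stronger than the relative interior form of Slater's condition.

(ii)~(\textit{Cost}) An iteration consists of one projection, one norm and a few vector additions. Only a fixed number of vectors is stored.

(iii)~(\textit{Parameters}) The overshoots are computed in advance from $k$, $R$, $r_0$ and $r_1$. An upper bound for $R$ and lower bounds for the radii suffice for the guarantees.

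\medskip
\noindent\textbf{Paper organization:} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:lower} shows that it is optimal. Section~\ref{sec:opt} returns to \eqref{eq:template}. Section~\ref{sec:example} works out the test problem of \cite{TC}, and Section~\ref{sec:discussion} compares our results with earlier work. The proofs are in the appendix.

\medskip
\noindent\textbf{Notation:} $\Ball(z,\rho)$ is the closed ball with center $z$ and radius $\rho\geq0$, and $\pi_j$ is the projection onto $\Cc_j$. The indices of $\Cc_t$, $\pi_t$ and $r_t$ are read modulo $2$.

\section{Preliminaries: problem class and oracle model}\label{sec:prelim}

\subsection{Basic assumption}

\begin{assumption}\label{as:A1}
The sets $\Cc_0$ and $\Cc_1$ are closed convex subsets of a real Hilbert space. A point $x^0$ and numbers $R>0$ and $r_0,r_1\geq0$ are given, and there is a point $z$ with
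\[
\norm{z-x^0}\leq R,\qquad \Ball(z,r_0)\subseteq\Cc_0,\qquad \Ball(z,r_1)\subseteq\Cc_1 .
\]
\end{assumption}

\subsection{Methods and minimax error}

A \emph{method with $k$ calls} knows $x^0$, $R$, $r_0$ and $r_1$. At each call it chooses $j\in\{0,1\}$ and a point $y$, and it receives $\pi_j(y)$. At the end it returns a point $x$. These choices may be arbitrary functions of the earlier answers and, for a randomized method, measurable functions of these answers and of a random seed. We impose no span condition.

We require that the first call goes to $\Cc_0$. For deterministic methods this only fixes the labeling of the sets. For randomized methods it costs at most one call.

Let $\Ec_k$ be the infimum, over deterministic methods with $k\geq1$ calls, of the supremum of $d(x)$ over all instances in $\R^n$ that satisfy Assumption~\ref{as:A1}. We take $n\geq2k+1$, and we will see that $\Ec_k$ then does not depend on $n$. In particular, $\Ec_k$ is nonincreasing in $k$. The complexity is
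\[
K(\eps):=\min\{k\geq1\mid \Ec_k\leq\eps\}.
\]

\section{Alternating projections with overshoots and averaging}\label{sec:alg}

\subsection{Main steps}

Let $s_1,s_2,\ldots\geq0$ be given lengths. Start from $p^0:=\pi_0(x^0)$, and set $y^1:=a^0:=a^1:=p^0$ and $\tau_1:=1$. At iteration $t\geq1$ we first project and average:
\begin{equation}\label{eq:step1}
p^t:=\pi_t(y^t),\qquad \gamma_t:=\norm{y^t-p^t},\qquad b^t:=(1-\tau_t)a^{t-1}+\tau_tp^t,\qquad \delta_t:=\tau_t\gamma_t .
\end{equation}
If $\gamma_t=0$, we stop. Otherwise $e^t:=(y^t-p^t)/\gamma_t$ is a unit outer normal of $\Cc_t$ at $p^t$. We move past $p^t$ by the length $s_t$ and average again:
\begin{equation}\label{eq:step2}
y^{t+1}:=p^t-s_te^t,\qquad \tau_{t+1}:=\frac{\delta_t}{\delta_t+s_t},\qquad a^{t+1}:=(1-\tau_{t+1})b^t+\tau_{t+1}p^t .
\end{equation}
The overshoots will typically be much larger than $r$, so the points $y^t$ and $p^t$ need not approach $\Cc_0\cap\Cc_1$. The weight $\tau_{t+1}$ is chosen so that the overshoot cancels the previous gap between the two averages.

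\begin{lemma}\label{le:gap}
For each iteration $t$ that is reached, we have $a^t\in\Cc_{t-1}$, $b^t\in\Cc_t$ and $a^t-b^t=\tau_t(y^t-p^t)$. Consequently, $d(a^t)\leq\norm{a^t-b^t}=\delta_t$, and
\begin{equation}\label{eq:gaprec}
\delta_1=\gamma_1,\qquad \delta_{t+1}=\frac{\gamma_{t+1}}{1+s_t/\delta_t}.
\end{equation}
\end{lemma}

By \eqref{eq:gaprec}, the gap can stay large only if the lengths $\gamma_t$ are large. Slater's condition puts a budget on these lengths.

\begin{lemma}\label{le:budget}
Under Assumption~\ref{as:A1}, if $\gamma_1,\ldots,\gamma_k>0$, then
\begin{equation}\label{eq:budget}
\sum_{t=1}^k(\gamma_t+r_t)^2\leq R^2+\sum_{t=1}^{k-1}(s_t-r_t)^2 .
\end{equation}
\end{lemma}

\subsection{Updating the parameters}

Fix $k\geq1$. If $\sum_{t=1}^kr_t^2\geq R^2$, we take $s_t:=r_t$ and set $\eps_k:=0$.

Otherwise we use a recursion with one parameter $q>0$. Put $P_0:=\hat\gamma_0:=0$ and $Q_0:=q$, and for $t\geq1$ define
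\begin{equation}\label{eq:param}
P_t:=P_{t-1}+Q_{t-1},\quad s_t:=\frac{r_t+\sqrt{r_t^2+4P_t}}2,\quad \hat\gamma_t:=s_t-r_t,\quad Q_t:=\frac{\hat\gamma_t}{s_t}\,Q_{t-1}.
\end{equation}
Note that $s_t\hat\gamma_t=P_t>0$. We choose $q$ so that
\begin{equation}\label{eq:q}
\sum_{t=1}^k\big(s_t^2-\hat\gamma_{t-1}^2\big)=R^2,
\end{equation}
and we set $\hat\delta_t:=Q_{t-1}/s_t=Q_t/\hat\gamma_t$ and $\eps_k:=\hat\delta_k>0$.

The upper and lower bounds are linked by the function
\begin{equation}\label{eq:J}
J(\sigma):=\sum_{t=1}^k\frac{(1+r_{t-1}\sigma_{t-1}+r_t\sigma_t)^2}{\sigma_t^2-\sigma_{t-1}^2},\qquad 0=\sigma_0<\sigma_1<\cdots<\sigma_k .
\end{equation}

\begin{lemma}\label{le:param}
If $\sum_{t=1}^kr_t^2<R^2$, then \eqref{eq:q} has a solution $q>0$. For any such solution:
\begin{itemize}
\item[(a)] the sequences $\hat\gamma_t$ and $\hat\delta_t$ satisfy \eqref{eq:gaprec}, and $s_t/(\hat\delta_t+s_t)=P_t/P_{t+1}$;
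\item[(b)] the numbers $\sigma_0:=0$ and $\sigma_t:=1/\hat\delta_t$ increase strictly and satisfy $J(\sigma)=R^2$.
\end{itemize}
\end{lemma}

A solution of \eqref{eq:q} can be found by bisection, without any oracle call. For $r=0$ one gets $s_t=R\sqrt{t/k}$ and $\eps_k=R/k$.

\subsection{The algorithm and its convergence}

\begin{algorithm}[ht]
\caption{(\textit{Alternating projections with overshoots and averaging})}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Initialization:}
\State Compute $s_1,\ldots,s_{k-1}$. Set $p^0:=\pi_0(x^0)$, $y^1:=a^0:=a^1:=p^0$ and $\tau_1:=1$.
\Statex \textbf{Iteration: for} $t=1$ \textbf{to} $k-1$:
\State Compute $p^t$, $\gamma_t$, $b^t$ and $\delta_t$ by \eqref{eq:step1}. If $\gamma_t=0$, return $a^t$.
\State Compute $y^{t+1}$, $\tau_{t+1}$ and $a^{t+1}$ by \eqref{eq:step2}.
\Statex \textbf{End for.} Return $a^k$.
\end{algorithmic}
\end{algorithm}

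Algorithm~\ref{alg:main} makes at most $k$ calls. One more call produces $b^k$, and with it the exact value of the gap $\delta_k$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:A1}, Algorithm~\ref{alg:main} with the above overshoots either stops early at a point of $\Cc_0\cap\Cc_1$ or satisfies $\delta_k\leq\eps_k$. In both cases its output $x$ satisfies $d(x)\leq\eps_k$.
\end{theorem}

\subsection{Special case: one constant overshoot for each set}

The quadratic exponent is already visible when $P_t$ is held constant.

\begin{corollary}\label{co:gauss}
Let Assumption~\ref{as:A1} hold, let $\alpha>0$, and run Algorithm~\ref{alg:main} with $s_t:=\frac12\big(r_t+\sqrt{r_t^2+4\alpha^2}\big)$. For every even $k$, its output satisfies
\[
d(x)\leq(\alpha+r)\exp\Big(\frac{R^2}{2\alpha^2}-\frac{kr}\alpha\Big).
\]
For $r>0$ and $\alpha:=R^2/(kr)$, the exponent equals $-k^2r^2/(2R^2)$.
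\end{corollary}

The choice $\alpha=R$ gives the accelerated linear rate. A smaller $\alpha$ buys a better linear rate at a price that is paid only once.

\section{The matching lower bound}\label{sec:lower}

\subsection{The hard instance}

Let $\sigma$ be as in \eqref{eq:J}, and let $\xi^1,\ldots,\xi^k$ be orthonormal vectors. Define
\[
w_t:=\sqrt{\sigma_t^2-\sigma_{t-1}^2},\qquad \nu^t:=\sum_{i=1}^tw_i\xi^i,\qquad\text{so that }\norm{\nu^t}=\sigma_t .
\]
With $x^0:=0$, $M:=R+r$ and a slack $\eta\geq0$, we set
\begin{equation}\label{eq:hard}
\begin{aligned}
\Cc_0&:=\{x\in\Ball(0,M)\mid \ip{\nu^t,x}\leq t\eta\ \text{ for all even }0\leq t\leq k\},\\
\Cc_1&:=\{x\in\Ball(0,M)\mid \ip{\nu^t,x}\geq1-t\eta\ \text{ for all odd }1\leq t\leq k\}.
\end{aligned}
\end{equation}
The partial sums $\ip{\nu^t,x}$ of a common point must oscillate, and each call reveals at most one new term of these sums.

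\begin{theorem}\label{th:lower}
If $J(\sigma)\leq R^2$, then the sets \eqref{eq:hard} satisfy Assumption~\ref{as:A1}, and the following statements hold.
\begin{itemize}
\item[(a)] For every deterministic method with $k$ calls in $\R^n$, where $n\geq2k+1$, there is an instance \eqref{eq:hard} on which $d(x)\geq1/\sigma_k$.
\item[(b)] Let $\beta\in(0,1)$, and let $n$ be large enough in terms of $\beta$, $k$ and $M\sigma_k$. For every randomized method with $k$ calls in $\R^n$, there is an instance \eqref{eq:hard} on which $d(x)\geq(1-\beta)/\sigma_k$ with probability at least $1-\beta$.
\end{itemize}
\end{theorem}

\subsection{The exact minimax error}

By Lemma~\ref{le:param}(b), the two bounds meet. This is our main result.

\begin{theorem}\label{th:main}
For every $k\geq1$,
\begin{equation}\label{eq:minimax}
\Ec_k=\eps_k=\max\{1/\sigma_k\mid J(\sigma)\leq R^2\},
\end{equation}
where the maximum over the empty set is $0$. Moreover:
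\begin{itemize}
\item[(a)] $\Ec_k=0$ if and only if $\sum_{t=1}^kr_t^2\geq R^2$.
\item[(b)] Let $\eps>0$, $T:=T(\eps)$ and $\mu:=Tr^2/R^2$. Then $K(\eps)\leq1+(1+\sqrt\mu)^2T$. If $T\geq4$ and $\mu\leq1/16$, then also $K(\eps)\geq(1-2\sqrt\mu)T$.
\item[(c)] For all $\eps\geq0$, with $T(0):=\infty$,
\[
\tfrac1{64}\min\{T(\eps),R^2/r^2\}\leq K(\eps)\leq2+4\min\{T(\eps),R^2/r^2\}.
\]
\item[(d)] If $k\to\infty$ and $kr^2/R^2\to0$, then $T(\Ec_k)/k\to1$. In this limit,
\[
\Ec_k\sim\frac Rk\quad\text{if }\frac{kr}R\to0,\qquad\qquad \ln\frac r{\Ec_k}\sim\frac{k^2r^2}{2R^2}\quad\text{if }\frac{kr}R\to\infty .
\]
\end{itemize}
\end{theorem}

Part (d) shows that the constant $1/2$ in Corollary~\ref{co:gauss} is the best possible. Part (a) shows that finite termination cannot be accelerated: the perceptron bound $R^2/r^2$ remains necessary even with exact projections.

\section{Constrained problems with two tolerances}\label{sec:opt}

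\subsection{Assumptions and subproblems}

For problem \eqref{eq:template}, a call consists of choosing $y$ and $\theta\geq0$ and solving one of
\begin{equation}\label{eq:sub}
\min_{u\in\dom g}\Big\{\theta g(u)+\tfrac12\norm{Au-y}^2\Big\},\qquad
\min_{v\in\dom h}\Big\{\theta h(v)+\tfrac12\norm{c-Bv-y}^2\Big\}.
\end{equation}
These are the ADMM subproblems with penalty $1/\theta$, with the multiplier absorbed into $y$. For $\theta=0$ they compute $\pi_0(y)$ and $\pi_1(y)$ together with preimages.

\begin{assumption}\label{as:A2}
The subproblems \eqref{eq:sub} are solvable, as they are when the domains are compact. The function $f$ varies by at most $\Delta>0$ on $\dom f$. The sets $\Cc_0=A\,\dom g$ and $\Cc_1=c-B\,\dom h$ satisfy Assumption~\ref{as:A1} with $0<r\leq R$. Some solution $(u^\star,v^\star)$ of \eqref{eq:template} satisfies $\norm{Au^\star-x^0}\leq R$.
\end{assumption}

\subsection{The algorithm and its complexity}

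The first stage of Algorithm~\ref{alg:opt} is the averaged Peaceman--Rachford method, which takes care of the objective. The second stage solves a feasibility problem whose right-hand side is shifted against the remaining residual. A small weight on its solution then cancels that residual.

\begin{algorithm}[ht]
\caption{(\textit{Alternating direction method with two tolerances})}\label{alg:opt}
\begin{algorithmic}[1]
\State Set $\theta:=Rr/\Delta$, $m:=\lceil5R\Delta/(r\eps_f)\rceil$ and $y^0:=x^0$.
\State For $t=0,\ldots,2m-1$, solve \eqref{eq:sub} at $(y^t,\theta)$, for $u^t$ if $t$ is even and for $v^t$ if $t$ is odd. Set $p^t:=Au^t$ or $p^t:=c-Bv^t$ accordingly, and $y^{t+1}:=2p^t-y^t$.
\State Let $\bar u$ and $\bar v$ be the means of the $u^t$ and of the $v^t$. Set $w:=A\bar u+B\bar v-c$. If $w=0$, return $(\bar u,\bar v)$.
\State Set $c':=c-rw/(2\norm w)$. Run Algorithm~\ref{alg:main} on $\Cc_0$ and $c'-B\,\dom h$ from $x^0$, with the parameters $(R+r/2,\,r_0/2,\,r_1/2)$ and the corresponding $k=K(\eps_c)$. Make the additional call that gives $b^k$. Average the preimages with the same weights as the projections, to obtain $(\tilde u,\tilde v)\in\dom f$.
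\State Return $(1-\omega)(\bar u,\bar v)+\omega(\tilde u,\tilde v)$, where $\omega:=2\norm w/(r+2\norm w)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:opt}
Let $0<\eps_f\leq\Delta$ and $0\leq\eps_c\leq r\eps_f/\Delta$, and let $N=N(\eps_f,\eps_c)$ be given by \eqref{eq:N}. Under Assumption~\ref{as:A2}, Algorithm~\ref{alg:opt} makes $\Oc(N)$ calls and returns $(u,v)\in\dom f$ with
\[
f(u,v)-f^\star\leq\eps_f\qquad\text{and}\qquad\norm{Au+Bv-c}\leq\eps_c .
\]
Conversely, every method that achieves this with probability at least $1/2$ on all such instances needs at least $c_0N-1$ calls in the worst case, where $c_0>0$ is an absolute constant.
\end{theorem}

The value $\eps_c=0$ is allowed. Exact feasibility therefore costs an additive $\Oc(R^2/r^2)$ calls, whatever the objective tolerance is.

\subsection{A variant that uses only the proximal operator of $g$}

In the smoothed AMA of \cite{TC}, the $u$-subproblem is a proximal step of $g$. We can keep this feature by using the lifting of O'Connor and Vandenberghe \cite{OV}. Scale the constraint so that $\norm A\leq1$. Put $W:=(I-AA^\top)^{1/2}$ and $\tilde A:=[A\ \ W]$, so that $\tilde A\tilde A^\top=I$. Then \eqref{eq:template} is equivalent to a problem of the same form with the blocks $u$ and $(v,x)$ and the coupling constraint $(u,0)=x$, where the condition $\tilde Ax+Bv=c$ is part of the domain of the second block.

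Suppose that some $u^s\in\dom g$ satisfies $\Ball(Au^s,r)\subseteq c-B\,\dom h$, and that $u^s$ and $u^\star$ lie within distance $R$ of a point $u^0$. The geometric conditions of Assumption~\ref{as:A2} then hold for the lifted problem with $x^0=(u^0,0)$, $z=(u^s,0)$ and $(r_0,r_1)=(0,r)$. Since $\norm{Au+Bv-c}\leq\norm{(u,0)-x}$, the upper bound of Theorem~\ref{th:opt} carries over.

The first lifted subproblem is a proximal step of $g$, or a projection onto $\dom g$ if $\theta=0$. The second is solved by taking $v$ from \eqref{eq:sub} at the point $\tilde Ay$ and setting $x:=y+\tilde A^\top(c-Bv-\tilde Ay)$. The matrix $W$ is never formed. Every lifted vector has the form $(u,W\zeta)$ and can be stored as $(u,\zeta,A^\top\zeta)$, because
\[
\tilde A(u,W\zeta)=A(u-A^\top\zeta)+\zeta\qquad\text{and}\qquad\norm{W\zeta}^2=\norm\zeta^2-\norm{A^\top\zeta}^2 .
\]
Each pair of calls thus needs one product with $A$ and one with $A^\top$.

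\section{An example: two half-spaces}\label{sec:example}

The test problem of \cite{TC} consists of two half-spaces whose intersection is a wedge with a small angle $\vartheta\in(0,\pi/2)$. Their unit outer normals have inner product $-\cos\vartheta$. Suppose that $p^0$ lies on the boundary of $\Cc_0$ and outside $\Cc_1$, and use a constant overshoot $s$. Until the algorithm stops,
\[
\gamma_2=(\gamma_1+s)\cos\vartheta,\qquad \gamma_{t+1}+s=(\gamma_t+s)\cos\vartheta\quad(t\geq2).
\]
For $s=0$ we recover alternating projections, with $\delta_k=\gamma_1(\cos\vartheta)^{k-1}$. If $s$ is so large that $\gamma_2\leq s$, then $\gamma_t/s\leq2(\cos\vartheta)^{t-2}-1\leq(\cos\vartheta)^{2(t-2)}$ for $t\geq2$. Hence \eqref{eq:gaprec} gives
\[
\delta_k\leq\gamma_1\prod_{t=2}^k\frac{\gamma_t}s\leq\gamma_1(\cos\vartheta)^{(k-1)(k-2)} .
\]
The overshoots drive the query points toward the wide part of the wedge, so each step contracts the gap more than the step before it.

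\section{Discussion}\label{sec:discussion}

Theorem~\ref{th:main} delimits the insensitivity to geometry observed in \cite{TC}. In the worst case no method benefits noticeably from Slater's condition while $k\ll R/r$. After that point, the benefit exceeds that of the accelerated linear rate. We now relate this to earlier work.

\medskip
\noindent\textbf{(a)~Linear and superlinear rates:} Linear convergence of alternating projections under an interior point condition goes back to Gubin, Polyak and Raik \cite{GPR}; see also \cite{BB}. Restarted accelerated and primal-dual methods \cite{AHLL,NNG} improve the dependence on the error bound constant but remain linear. The recent local analysis of splitting methods in \cite{DLY} also gives linear rates.

Superlinear convergence is known in more restricted settings. Pang \cite{Pang} obtains it in finite dimension by accumulating supporting half-spaces, and Behling et al.\ \cite{BBIS} obtain it for sets with smooth boundaries. These results are asymptotic, whereas our bounds depend only on $k$, $R$ and the radii.

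\medskip
\noindent\textbf{(b)~Finite termination:} Overshooting a projection by a prescribed length is an idea of Polyak \cite{Polyak} and Crombez \cite{Crombez}, developed further in \cite{BWWX}. Lemma~\ref{le:budget} is a form of their Fej\'er-type estimate and of the perceptron argument \cite{Novikoff}. In those works the overshoots are at most of the order of $r$ or tend to zero. The new ingredients here are large overshoots and the averaging identity of Lemma~\ref{le:gap}.

Douglas--Rachford splitting terminates finitely under Slater's condition for certain structured sets \cite{BDNP}. For explicitly given linear inequalities, the smooth perceptron \cite{SP} terminates in about $R/r$ steps, up to a logarithmic factor. Theorem~\ref{th:main}(a) shows that it has no dimension-free analogue for projection oracles.

\medskip
\noindent\textbf{(c)~Lower bounds and exact complexity:} For $r=0$ the order $1/k$ is known from both sides. Ergodic bounds for Peaceman--Rachford splitting \cite{LM} appear in \cite{DY}, and the first stage of Algorithm~\ref{alg:opt} follows that type of analysis. Lower bounds of this order appear in \cite{OX,WS}. Our way of hiding the directions $\xi^t$ follows Nemirovski and Yudin \cite{NY} and Woodworth and Srebro \cite{WS}.

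Exact minimax rates are known for smooth convex minimization \cite{Drori,KF} and for fixed-point iterations \cite{PR}. The preprint \cite{Exchange} studies a minimax problem with projection oracles for two subspaces. To our knowledge, the case $r>0$ had not been settled, even up to constant factors.

\medskip
\noindent\textbf{(d)~Open questions:} Our exact result concerns two sets, and Theorem~\ref{th:opt} is sharp only up to constants. We do not know the exact complexity for three or more sets, or the effect of inexact projections on the rate.

\appendix
\section{Proofs of the technical results}

\subsection{Proof of Lemma~\ref{le:gap}: The gap identity}

All weights lie in $(0,1]$, so the inclusions follow by induction from convexity and $\Cc_{t+1}=\Cc_{t-1}$. For $t=1$ we have $a^1-b^1=p^0-p^1=y^1-p^1$. Suppose that $a^t-b^t=\delta_te^t$. Since $p^t=y^{t+1}+s_te^t$,
\begin{align*}
a^{t+1}-b^{t+1}&=(1-\tau_{t+1})(b^t-a^t)+\tau_{t+1}(p^t-p^{t+1})\\
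&=\big[\tau_{t+1}s_t-(1-\tau_{t+1})\delta_t\big]e^t+\tau_{t+1}(y^{t+1}-p^{t+1}).
\end{align*}
The bracket vanishes by the choice of $\tau_{t+1}$. The remaining claims follow from $\delta_{t+1}=\tau_{t+1}\gamma_{t+1}$. \qed

\subsection{Proof of Lemma~\ref{le:budget}: The budget inequality}

Put $\lambda_t:=\ip{e^t,p^t-z}$. The point $z+r_te^t$ lies in $\Cc_t$, and $e^t$ is an outer normal of $\Cc_t$ at $p^t$. Hence $\lambda_t\geq r_t$. From $y^t=p^t+\gamma_te^t$ and $y^{t+1}=p^t-s_te^t$ we get
\begin{align*}
\norm{y^t-z}^2-\norm{y^{t+1}-z}^2&=\gamma_t^2-s_t^2+2\lambda_t(\gamma_t+s_t)\\
&\geq(\gamma_t+r_t)^2-(s_t-r_t)^2 .
\end{align*}
Sum this over $t=1,\ldots,k-1$. Then use $\norm{y^k-z}\geq\ip{e^k,y^k-z}\geq\gamma_k+r_k$ and $\norm{y^1-z}=\norm{\pi_0(x^0)-z}\leq R$. \qed

\subsection{Proof of Lemma~\ref{le:param}: Parameter updates}

The left-hand side of \eqref{eq:q} is continuous in $q$, and $q\leq P_t\leq tq$ for $t\geq1$. As $q\downarrow0$, it therefore tends to $\sum_{t=1}^kr_t^2<R^2$. Since $s_t\geq\hat\gamma_t$, it is at least $s_k^2\geq P_k\geq q$. So a solution exists.

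(a) We have $\hat\delta_1=P_1/s_1=\hat\gamma_1$. Moreover, $\hat\delta_t+s_t=(Q_t+P_t)/\hat\gamma_t=P_{t+1}/\hat\gamma_t$. It follows that
\[
\frac{s_t}{\hat\delta_t+s_t}=\frac{P_t}{P_{t+1}},\qquad
\frac{\hat\gamma_{t+1}\hat\delta_t}{\hat\delta_t+s_t}=\frac{\hat\gamma_{t+1}Q_t}{P_{t+1}}=\frac{Q_t}{s_{t+1}}=\hat\delta_{t+1}.
\]

(b) For $t\geq1$ we have $\sigma_t=s_t/Q_{t-1}$ and $\sigma_{t-1}=\hat\gamma_{t-1}/Q_{t-1}$. Substituting $P_t=s_t^2-r_ts_t$ and $P_{t-1}=\hat\gamma_{t-1}^2+r_{t-1}\hat\gamma_{t-1}$ into $Q_{t-1}=P_t-P_{t-1}$ gives
\[
s_t^2-\hat\gamma_{t-1}^2=Q_{t-1}+r_{t-1}\hat\gamma_{t-1}+r_ts_t>0 .
\]
Thus $\sigma_t>\sigma_{t-1}$, and the $t$-th term of $J(\sigma)$ equals $s_t^2-\hat\gamma_{t-1}^2$. Now \eqref{eq:q} yields $J(\sigma)=R^2$. \qed

\subsection{Proof of Theorem~\ref{th:upper}: Convergence of Algorithm~\ref{alg:main}}

If $\gamma_t=0$ for some $t\leq k$, then $\delta_t=0$ and $a^t=b^t$ is a common point. So assume that $\gamma_1,\ldots,\gamma_k>0$. In the case $s_t=r_t$, Lemma~\ref{le:budget} would give $\sum_{t=1}^kr_t^2<R^2$, a contradiction. Hence the parameters are those of \eqref{eq:param}.

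Put $\ell_t:=\ln(\delta_t/\hat\delta_t)$ and $\rho_t:=P_t/P_{t+1}$. By Lemma~\ref{le:param}(a) and the convexity of the exponential,
\[
\frac{1+s_t/\delta_t}{1+s_t/\hat\delta_t}=(1-\rho_t)+\rho_t\exp(-\ell_t)\geq\exp(-\rho_t\ell_t).
\]
Both $(\gamma_t,\delta_t)$ and $(\hat\gamma_t,\hat\delta_t)$ satisfy \eqref{eq:gaprec}. Therefore $\ell_1=\ln(\gamma_1/\hat\gamma_1)$ and
\[
P_{t+1}\ell_{t+1}\leq P_t\ell_t+P_{t+1}\ln(\gamma_{t+1}/\hat\gamma_{t+1}).
\]
From $\ln x\leq x-1$ and $P_t=s_t\hat\gamma_t$ we obtain
\begin{equation}\label{eq:log}
2P_t\ln\frac{\gamma_t}{\hat\gamma_t}\leq2s_t(\gamma_t+r_t-s_t)\leq(\gamma_t+r_t)^2-s_t^2 .
\end{equation}
Summing, and using \eqref{eq:budget} and \eqref{eq:q}, we conclude that
\[
2P_k\ell_k\leq R^2+\sum_{t=1}^{k-1}\hat\gamma_t^2-\sum_{t=1}^ks_t^2=0 .
\]
Hence $d(a^k)\leq\delta_k\leq\hat\delta_k=\eps_k$. \qed

\subsection{Proof of Corollary~\ref{co:gauss}: Constant overshoots}

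We may again assume that $\gamma_1,\ldots,\gamma_k>0$. Since $s_t(s_t-r_t)=\alpha^2$, we can write $s_t=\alpha\exp(\kappa_t)$ and $s_t-r_t=\alpha\exp(-\kappa_t)$ with $\kappa_t\geq0$. Then $r_t=2\alpha\sinh\kappa_t$. Inequality \eqref{eq:log} holds with $P_t=\alpha^2$ and $\hat\gamma_t=s_t-r_t$, and it gives
\[
2\alpha^2\ln\frac{\gamma_t}{s_t}\leq(\gamma_t+r_t)^2-(s_t-r_t)^2-2\alpha^2(\sinh2\kappa_t+2\kappa_t).
\]
For $\kappa\geq0$ we have $\sinh2\kappa+2\kappa\geq4\sinh\kappa$, because both sides vanish at $0$ and $4\cosh^2\kappa\geq4\cosh\kappa$. So the last term is at most $-4\alpha r_t$. Summing over $t$, with \eqref{eq:budget} and $\sum_{t=1}^kr_t=kr/2$, we get
\[
\sum_{t=1}^k\ln\frac{\gamma_t}{s_t}\leq\frac{R^2}{2\alpha^2}-\frac{kr}\alpha .
\]
Finally, \eqref{eq:gaprec} implies $\delta_k\leq s_k\prod_{t=1}^k(\gamma_t/s_t)$, and $s_k\leq\alpha+r$. \qed

\subsection{Proof of Theorem~\ref{th:lower}: The lower bound}

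\emph{The Slater point.} Define $z\in\mathrm{span}\{\xi^1,\ldots,\xi^k\}$ by $\ip{\nu^t,z}=-r_t\sigma_t$ for even $t$ and $\ip{\nu^t,z}=1+r_t\sigma_t$ for odd $t$. Then $w_t|\ip{\xi^t,z}|=1+r_{t-1}\sigma_{t-1}+r_t\sigma_t$, so $\norm z^2=J(\sigma)\leq R^2$. Since $\norm{\nu^t}=\sigma_t$ and $M=R+r$, we have $\Ball(z,r_j)\subseteq\Cc_j$ for $j=0,1$.

\medskip
\noindent\emph{An auxiliary run.} Number the calls $t=0,\ldots,k-1$. If call $t$ goes to $\Cc_j$, let $l_t\in\{t-1,t\}$ be the index with the parity of $j$. We have $l_0=0$, because the first call goes to $\Cc_0$. In the auxiliary run, call $t$ is answered by the projection $p^t$ onto the larger set obtained from $\Cc_j$ by deleting the linear constraints with index above $l_t$. Let $x'$ be the projection onto $\Ball(0,M)$ of the output of this run.

For $1\leq i\leq k$, let $\mathcal W_i$ consist of all answers $p^t$ with $l_t<i$, together with $x'$ if $i=k$. This set has at most $k+1$ elements, each of norm at most $M$.

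The set $\mathcal W_i$ is determined by the seed and by $\xi^1,\ldots,\xi^{i-1}$. Indeed, $l_t<i$ forces $t\leq i$. The answers to the calls $t<i$ involve only these vectors. So do the point and the set chosen at call $i$, and so does the answer to that call if $l_i<i$. For $i=k$, so does the output.

\medskip
\noindent\emph{The good event.} Suppose that
\begin{equation}\label{eq:good}
w_i|\ip{\xi^i,p}|\leq\eta\qquad\text{for all }1\leq i\leq k\text{ and all }p\in\mathcal W_i .
\end{equation}
Then $|\ip{\nu^l-\nu^{l_t},p^t}|\leq(l-l_t)\eta$ for $l>l_t$. Since $p^t$ satisfies the constraint with index $l_t$, it also satisfies all deleted constraints. Hence $p^t$ is the projection onto $\Cc_j$ itself, and the auxiliary run coincides with the true run.

Let $l$ be the odd and $l'$ the even element of $\{k-1,k\}$. The corresponding constraints give
\[
\sigma_kd_{\Cc_1}(x')\geq1-l\eta-\ip{\nu^l,x'},\qquad \sigma_kd_{\Cc_0}(x')\geq\ip{\nu^{l'},x'}-l'\eta .
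\]
Adding these inequalities and using \eqref{eq:good} for $x'$, we get $\sigma_kd(x')\geq1-2k\eta$. Both sets lie in $\Ball(0,M)$, so the output $x$ satisfies $d(x)\geq d(x')\geq(1-2k\eta)/\sigma_k$.

\medskip
\noindent\emph{Part (a).} Take $\eta=0$. For $i=1,\ldots,k$ in turn, choose a unit vector $\xi^i$ orthogonal to $\xi^1,\ldots,\xi^{i-1}$ and to $\mathcal W_i$. These are at most $2k$ vectors, so the choice is possible, and \eqref{eq:good} holds.

\medskip
\noindent\emph{Part (b).} Take $\eta=\beta/(2k)$, and let $\xi^1,\ldots,\xi^k$ be a uniformly random orthonormal frame, independent of the seed. Given the seed and $\xi^1,\ldots,\xi^{i-1}$, the vector $\xi^i$ is uniform on the unit sphere of a subspace of dimension $n-i+1$. So the conditional expectation of $\ip{\xi^i,p}^2$ is at most $M^2/(n-k)$ for $p\in\mathcal W_i$. By Markov's inequality and $\sum_iw_i^2=\sigma_k^2$, the event \eqref{eq:good} fails with probability at most
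\[
\frac{(k+1)\sigma_k^2M^2}{\eta^2(n-k)} .
\]
This is at most $\beta$ for large $n$. By averaging, some fixed frame has the same property. \qed

\subsection{Proof of Theorem~\ref{th:main}: Minimax error and complexity}

Theorems~\ref{th:upper} and~\ref{th:lower} give $1/\sigma_k\leq\Ec_k\leq\eps_k$ whenever $J(\sigma)\leq R^2$, and $\Ec_k\leq\eps_k$ in any case. If $\eps_k=0$, no such $\sigma$ can exist. If $\eps_k>0$, Lemma~\ref{le:param}(b) provides one with $1/\sigma_k=\eps_k$. This proves \eqref{eq:minimax} and (a).

\medskip
\noindent\emph{Comparison with the integral.} For $\sigma$ as in \eqref{eq:J}, let $J_t$ be the $t$-th term of $J(\sigma)$, and put
\[
I_t:=\int_{\sigma_{t-1}}^{\sigma_t}\frac{2\sigma\,d\sigma}{(1+r\sigma)^2},\qquad X_t:=1+r\sigma_t .
\]
The number $1+r_{t-1}\sigma_{t-1}+r_t\sigma_t$ lies in $[X_{t-1},X_t]$, and so does $1+r\sigma$ on the interval of integration. Moreover,
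\[
r^2I_t=\int_{X_{t-1}}^{X_t}\frac{2(X-1)}{X^2}\,dX\geq\int_{X_{t-1}}^{X_t}\frac{2(X-X_{t-1})}{X_t^2}\,dX=\Big(1-\frac{X_{t-1}}{X_t}\Big)^2 .
\]
Consequently,
\begin{equation}\label{eq:compare}
1-r\sqrt{I_t}\leq\frac{X_{t-1}}{X_t}\leq\sqrt{J_tI_t}\leq\frac{X_t}{X_{t-1}} .
\end{equation}

\noindent\emph{Part (b), upper bound.} Let $k:=K(\eps)-1$, and assume that $k\geq1$. Then $\Ec_k>\eps$, so some $\sigma$ satisfies $J(\sigma)\leq R^2$ and $\sigma_k<1/\eps$. In particular, $\sum_tI_t\leq T^2/R^2$. By \eqref{eq:compare} and the Cauchy--Schwarz inequality,
\[
k\leq\sum_{t=1}^k\sqrt{J_tI_t}+r\sum_{t=1}^k\sqrt{I_t}\leq T+\sqrt{\mu Tk}.
\]
Hence $\sqrt k\leq(1+\sqrt\mu)\sqrt T$. The same argument applies to any $k$ with $\Ec_k>\eps$, so $K(\eps)$ is indeed finite.

\medskip
\noindent\emph{Part (b), lower bound.} Let $k$ be the largest integer strictly below $(1-2\sqrt\mu)T$. Then $k\geq T/2-1\geq T/4\geq1$. Choose $\sigma$ with $\sigma_k=1/\eps$ and $I_t=T^2/(R^2k)$ for all $t$. We have $r\sqrt{I_t}=\sqrt{\mu T/k}\leq2\sqrt\mu$, so \eqref{eq:compare} gives
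\[
J(\sigma)\leq\frac{R^2k^2}{(1-2\sqrt\mu)^2T^2}<R^2 .
\]
The inequality $J(\sigma)<R^2$ persists when $\sigma_k$ is decreased slightly. Thus $\Ec_k>\eps$, and $K(\eps)\geq k+1\geq(1-2\sqrt\mu)T$.

\medskip
\noindent\emph{Part (c).} If $r=\eps=0$, all three quantities are infinite. Otherwise, the upper bound follows from (b) when $\mu\leq1$. When $\mu>1$, it follows from (a) and $r_0^2+r_1^2\geq r^2/2$.

For the lower bound, (b) and $K(\eps)\geq1$ give $K(\eps)\geq T/4$ when $\mu\leq1/16$. When $\mu>1/16$, choose $\eps'>\eps$ with $T(\eps')=R^2/(16r^2)$. Then $K(\eps)\geq K(\eps')\geq R^2/(64r^2)$.

\medskip
\noindent\emph{Part (d).} Fix $\beta\in(0,1)$, and define $\eps_\pm$ by $T(\eps_\pm)=(1\pm\beta)k$. The corresponding values of $\mu$ tend to zero. By (b), eventually $K(\eps_-)\leq k<K(\eps_+)$, that is, $\eps_+<\Ec_k\leq\eps_-$. Hence $T(\Ec_k)/k\to1$. The two asymptotic formulas follow from \eqref{eq:T}, which gives $T(\eps)\sim R/\eps$ as $r/\eps\to0$ and $r^2T(\eps)^2/(2R^2)\sim\ln(r/\eps)$ as $r/\eps\to\infty$. \qed

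\subsection{Proof of Theorem~\ref{th:opt}: Two tolerances}

\emph{First stage.} Let $x^\star:=Au^\star=c-Bv^\star$. For even $t$, the optimality condition of \eqref{eq:sub} gives
\[
\norm{y^t-x^\star}^2-\norm{y^{t+1}-x^\star}^2=4\ip{y^t-p^t,p^t-x^\star}\geq4\theta\big(g(u^t)-g(u^\star)\big).
\]
The analogous inequality with $h$ holds for odd $t$. Since $y^{t+2}-y^t=2(p^{t+1}-p^t)$, we have $y^{2m}-y^0=-2mw$. Put $D:=2m\norm w$. Summing over $t$ and using convexity, we obtain
\begin{equation}\label{eq:PR}
4\theta m\big(f(\bar u,\bar v)-f^\star\big)\leq\norm{y^0-x^\star}^2-\norm{y^{2m}-x^\star}^2\leq2RD-D^2\leq R^2 .
\end{equation}
Thus $f(\bar u,\bar v)-f^\star\leq R\Delta/(4rm)$, which settles the case $w=0$.

Otherwise let $\hat w:=w/\norm w$. Since $z-r_0\hat w\in\Cc_0$ and $z+r_1\hat w\in\Cc_1$, some point of $\dom f$ has the residual $-r\hat w$. Mixing it into $(\bar u,\bar v)$ with the weight $\norm w/(r+\norm w)$ gives a feasible point. Hence $f^\star\leq f(\bar u,\bar v)+\Delta\norm w/r$. Inserting this into \eqref{eq:PR} yields $-2RD\leq2RD-D^2$. So $D\leq4R$, that is, $\norm w\leq2R/m$.

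\medskip
\noindent\emph{Second stage.} The second set is now $\Cc_1-(r/2)\hat w$. The point $z-(r_0/2)\hat w$ satisfies Assumption~\ref{as:A1} for the new pair of sets, with the parameters $(R+r/2,\,r_0/2,\,r_1/2)$. Theorems~\ref{th:upper} and~\ref{th:main} therefore give $\norm{A\tilde u+B\tilde v-c'}\leq\eps_c$. The residual of the output $(u,v)$ is
\[
(1-\omega)w+\omega(c'-c)+\omega(A\tilde u+B\tilde v-c')=\omega(A\tilde u+B\tilde v-c'),
\]
and its objective value satisfies
\[
f(u,v)-f^\star\leq\frac{R\Delta}{4rm}+\omega\Delta\leq\frac{R\Delta}{4rm}+\frac{4R\Delta}{rm}\leq\eps_f .
\]
By Theorem~\ref{th:main}(c) and $r\leq R$, the total number of calls is $\Oc(N)$.

\medskip
\noindent\emph{Lower bound.} Take $A=I$, $B=-I$ and $c=0$. Suppose that a method succeeds with $k'$ calls. By adding one call, we may assume that it begins with the first block. We use two families of instances.

In the first family, $g$ and $h$ are the indicator functions of the sets \eqref{eq:hard}. Assumption~\ref{as:A2} holds with $u^\star=v^\star=z$, every call is a projection, and success implies $d(u)\leq\eps_c$. Theorem~\ref{th:lower}(b) with arbitrarily small $\beta$, together with \eqref{eq:minimax}, forces $k'+1\geq K(\eps_c)$. Since $\eps_c\leq r$,
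\[
\ln\Big(1+\frac r{\eps_c}\Big)-\frac r{r+\eps_c}\geq\frac14\ln\Big(1+\frac r{\eps_c}\Big).
\]
So Theorem~\ref{th:main}(c) bounds $k'+1$ from below by a constant multiple of the second term of \eqref{eq:N}.

For the second family, let $\mathcal D_0$ and $\mathcal D_1$ be the sets \eqref{eq:hard} for the parameters $(R,0,0)$. Let $g:=(\Delta/r)d_{\mathcal D_0}$ on $\{d_{\mathcal D_0}\leq r_0\}$ and $h:=(\Delta/r)d_{\mathcal D_1}$ on $\{d_{\mathcal D_1}\leq r_1\}$, with the value $+\infty$ elsewhere. Assumption~\ref{as:A2} holds with $u^\star=v^\star=z$ and $f^\star=0$. The solution of a subproblem at $y$ lies on the segment from $y$ to its projection onto $\mathcal D_j$, at a position that depends only on $\theta$ and on the length of this segment. So one projection simulates one call. Success implies
\[
d_{\mathcal D_0}(u)+d_{\mathcal D_1}(u)\leq\frac{r\eps_f}\Delta+\eps_c\leq\frac{2r\eps_f}\Delta .
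\]
For zero radii the minimax error with $k'+1$ calls is $R/(k'+1)$. Theorem~\ref{th:lower}(b) therefore forces $k'+1\geq R\Delta/(2r\eps_f)$. The two lower bounds together give $k'+1\geq c_0N$. \qed

\end{document}
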